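# The price of not knowing the effect modifiers when reweighting a trial: sharp limits for independent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a randomized trial is reweighted towards a target population, each shifted covariate in the weights can multiply the variance, whether or not it modifies the treatment effect. Colnet, Josse, Varoquaux and Scornet computed this inflation and advised leaving out the non-modifiers. We determine how much of it can be avoided when the modifiers are unknown.

We consider bounded outcomes and $k$ categorical covariates that are independent in both populations, with known laws satisfying a moment condition. Let $\Lambda$ be the smallest achievable worst-case ratio between the quadratic risk of an estimator and that of an oracle who knows the modifiers. Adjusting for every covariate gives the ratio $\rho$, the total inflation. If the individual shifts vanish and $\rho$ stays bounded, then $\Lambda\sim\rho$ as the trial grows, so no estimator improves on adjusting for everything.

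For equal shifts and trials larger than a fixed power of $k\rho$, we obtain a phase diagram as $k\to\infty$. Selection starts to help at $\log\rho\approx\log k/\log\log k$. The price is an explicit power of $k$ when $\rho=k^c$, and is linear in $k$, with an exact constant, when $c>e$. For bounded $\rho$ and at most $k^\beta$ modifiers, the minimax inflation is a partial sum of the series $\sum_\ell(\log\rho)^\ell/\ell!$, with jumps at $\beta=1/2,2/3,3/4,\dots$

*Keywords:* Generalization; IPSW; Variable selection; Minimax lower bound; Adaptation.

## 1 Introduction

**Motivation.** Inverse Propensity of Sampling Weighting (IPSW) carries the result of a trial over to a population with a different covariate distribution. The weights must contain the shifted covariates that modify the treatment effect. Colnet et al. (2022, Corollary 4) quantified the cost of including more. An independent shifted covariate $V$ that changes neither the effect nor the conditional variance multiplies the asymptotic variance by
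$$\sum_v p_T(v)^2/p_R(v).$$
These factors multiply across covariates, so the authors recommend a short adjustment set chosen with clinical input.

Their result compares two fixed estimators, and the better one requires knowing the modifiers. Yet the trial itself carries information about which covariates modify the effect. Could a procedure use this information to avoid the inflation? If the whole shift comes from one covariate, a factor $\rho$ can be reduced to order $\log\rho$. We show that when the same factor comes from many small shifts, none of it can be removed in the worst case. We also describe what happens as the shifts become stronger.

**Outline.** Section 2 gives an example and reviews earlier work. Section 3 sets out the model and the estimators. Section 4 states the results and Section 5 discusses them. All proofs are in the Appendix.

## 2 Problem setting

### 2.1 Toy example

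Consider $k$ independent mutations. Each has prevalence $1/2$ in the trial and $(1+\sqrt{3/k})/2$ in the target. Adjusting for one of them multiplies the variance by $1+3/k$. Adjusting for all of them multiplies it by about $e^3\approx20.1$.

Suppose that at most $s=o(k)$ mutations modify the effect. An expert who can name them pays a factor $(1+3/k)^s\to1$. An analyst who knows only $s$ pays the following factor, for the best possible estimator, in the limit of Theorem 1.

| Number of modifiers | Minimax inflation |
|---|---|
| $k^\beta$, $\beta<1/2$ | $1$ |
| $k^\beta$, $1/2<\beta<2/3$ | $4$ |
| $k^\beta$, $2/3<\beta<3/4$ | $8.5$ |
| $k^\beta$, $3/4<\beta<4/5$ | $13$ |
| $k/\log k$ | $e^3\approx20.1$ |

In the last row almost every covariate is unnecessary, and the analyst knows this. Adjusting for all of them is nevertheless optimal.

### 2.2 Related work

**Covariate selection for generalization.** Egami and Hartman (2021) estimate a set of covariates sufficient for identification. Rudolph et al. (2023) give efficient estimators for known modifiers, and a collaborative estimator that does not need them to be known. The guarantee for the latter is pointwise, and its authors note that it is superefficient and irregular. Our lower bounds limit what any such method can achieve uniformly.

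**Adaptive estimation of a linear functional.** Our criterion is the loss of efficiency under adaptation, as in Tsybakov (1998) and Armstrong, Kline and Sun (2023). Logarithmic prices for nested models go back to Lepski (1990) and Brown and Low (1996).

For a union of $N$ convex models, Cai and Low (2004) and Juditsky and Nemirovski (2020) give upper and lower bounds that differ by factors logarithmic in $N$. Here $N=2^k$, so this gap covers the whole range of possible prices. Our estimators use the min–max combination of pairwise estimates of Juditsky and Nemirovski, with penalties in the style of Lepski.

**Sparse functionals and planted structures.** Collier, Comminges and Tsybakov (2017), Collier et al. (2018) and Xie and Huang (2025) obtain rates for linear functionals of a sparse vector. That setting corresponds to additive treatment effects and explains the first jump in the table, at $s=\sqrt k$. The later jumps come from interactions. They are related to the competition between sum and scan tests in submatrix and subtensor detection (Butucea and Ingster, 2013; Luo and Zhang, 2022). We borrow the truncated second moment method from that literature. Weights cut at interaction order one appear in slate evaluation (Swaminathan et al., 2017).

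**Contributions.** To our knowledge, the following results are new.

- For many weak independent shifts, the factor of Colnet et al. is a lower bound for all estimators, with constant one (Corollary 1).
- For equal shifts and bounded total inflation, we find the exact limiting minimax risk given a bound on the number of modifiers, except at the jumps (Theorem 1).
- For equal shifts, we locate the threshold at which selection becomes useful and compute its price across the phase diagram (Theorem 2).

## 3 Notations and assumptions

### 3.1 Notations

The trial consists of $n$ iid observations $(X_i,A_i,Y_i)$. The vector $X=(X^1,\dots,X^k)$ has finite support, with law $p_R$ in the trial and $p_T$ in the target. We write
$$\tau(x)=\mathbb E_R[Y^{(1)}-Y^{(0)}\mid X=x],\qquad \tau=\sum_xp_T(x)\tau(x).$$
Inner products and norms of functions of $x$ are taken under $p_R$. With $p_{R,j}$ and $p_{T,j}$ the marginals, let
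$$u_j=\frac{p_{T,j}}{p_{R,j}}-1,\qquad\delta_j=\|u_j\|^2,\qquad\rho_H=\prod_{j\in H}(1+\delta_j)\quad\text{for }H\subseteq[k].$$
Thus $1+\delta_j$ is the inflation factor of covariate $j$. The total inflation is $\rho=\rho_{[k]}$, and we set $D=\log\rho$.

### 3.2 Assumptions

**Assumption 1 (Trial and identification).** The treatment $A$ is Bernoulli$(1/2)$ and independent of $(X,Y^{(0)},Y^{(1)})$. Potential outcomes lie in $[0,1]$ and $Y=Y^{(A)}$. We have $p_R>0$, and the conditional effect is the same in both populations, so that $\tau$ is the target average treatment effect.

**Assumption 2 (Independent shifts).** Both $p_R$ and $p_T$ are product laws. For a fixed $b\ge1$ and all $j$, we have $\delta_j\le b$ and $\mathbb E_R[u_j^4]\le b^2\delta_j^2$.

Both inequalities hold if every category of every covariate has trial probability at least $1/b$.

**Assumption 3 (Equal shifts and trial size).** All $\delta_j$ equal some $\delta>0$, and $n\ge(k\rho)^{40b}$.

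Under Assumption 3 we write $\rho_s=(1+\delta)^s$. The exponent $40b$ is not optimized. What matters is that, for weak shifts, $n$ may be far smaller than the number of strata.

Unless stated otherwise, limits are taken as $k\to\infty$, and everything except $b$ may depend on $k$. Estimators may use $p_R$ and $p_T$. The lower bounds therefore also hold when these laws are unknown, for any size of target sample. Proposition 4 treats estimated weights.

**Definition 1 (Risk and price of selection).** Let $\mathcal P_H$ be the set of trial laws satisfying Assumption 1 for which $\tau(x)$ depends only on $(x^j)_{j\in H}$. Define
$$\mathcal R_H(\hat\tau)=\sup_{P\in\mathcal P_H}n\,\mathbb E[(\hat\tau-\tau)^2],\qquad R_s=\inf_{\hat\tau}\max_{|H|\le s}\mathcal R_H(\hat\tau),\qquad\Lambda=\inf_{\hat\tau}\max_{H\subseteq[k]}\frac{\mathcal R_H(\hat\tau)}{\rho_H}.$$

The baseline outcome may depend on all the covariates.

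### 3.3 Estimators

Let $Z=(2A-1)(2Y-1)$ be the Horvitz–Thompson transform of $Y-1/2$. Then $|Z|\le1$ and $\mathbb E[Z\mid X]=\tau(X)$.

The oracle IPSW adjusted for $H$ is $n^{-1}\sum_iw_H(X_i)Z_i$, where $w_H=\prod_{j\in H}(1+u_j)$. It is unbiased on $\mathcal P_H$. Its variance is at most $\rho_H/n$, with equality when the outcomes are fair coins. Adjusting for all covariates therefore has worst-case ratio exactly $\rho$, and
$$R_s\le\rho,\qquad\Lambda\le\rho.$$

To do better, we split the weights into interactions. Put $u_S=\prod_{j\in S}u_j$, with $u_\emptyset=1$. These functions are orthogonal, and $w_H=\sum_{S\subseteq H}u_S$. For a family $\mathcal A$ of subsets of $[k]$, let $g_{\mathcal A}=\sum_{S\in\mathcal A}u_S$. On $\mathcal P_H$ we have $\mathbb E[u_SZ]=0$ whenever $S\not\subseteq H$. Hence
$$\mathbb E[g_{\mathcal A}Z]=\tau\quad\text{on }\mathcal P_H,\ \text{ if }\mathcal A\text{ contains all subsets of }H.\tag{1}$$

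**Definition 2 (Partial IPSW).** With $[y]_B$ the projection of $y$ on $[-B,B]$, let
$$\hat\mu(\mathcal A)=\frac1n\sum_{i=1}^n[g_{\mathcal A}(X_i)]_{n^{1/4}}\,Z_i .$$

We use the families $\mathcal A(H,L)=\{S:|S|\le L\text{ or }S\subseteq H\}$, for $0\le L\le k$. Under Assumption 3 and for $|H|=s$, the corresponding weight has squared norm $V_L+W_{s,L}$, where
$$V_L=\sum_{\ell\le L}\binom k\ell\delta^\ell,\qquad W_{s,L}=\sum_{\ell>L}\binom s\ell\delta^\ell .$$

**Definition 3 (Min–max IPSW).** When the number of modifiers is known to be at most $s$, let
$$\hat\tau_{s,L}=\min_{|H|=s}\ \max_{|H'|=s}\ \hat\mu\big(\mathcal A(H,L)\cup\mathcal A(H',L)\big).$$
When no such bound is known, set
$$t(s,L)=\sqrt{2V_L\log(kV_L)}+\sqrt{2W_{s,L}\log\Big(k\tbinom ks\rho_s\Big)},\qquad r(s,L)=t(s,L)+\sqrt{V_L+W_{s,L}} .$$
Let $L_s$ minimize $r(s,\cdot)$. Write $\mathcal A_H=\mathcal A(H,L_{|H|})$ and $t_H=t(|H|,L_{|H|})$, and define
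$$\hat\tau_{\rm ad}=\min_H\max_{H'}\Big\{\hat\mu(\mathcal A_H\cup\mathcal A_{H'})+\frac{t_H-t_{H'}}{\sqrt n}\Big\}.$$

## 4 Theoretical results

### 4.1 Upper and lower bounds on the risk

**Proposition 1 (Risk of the min–max IPSW).** Under Assumptions 1–3, uniformly in $s$, $L$ and $|H|=s$,
$$\sqrt{\mathcal R_H(\hat\tau_{s,L})}\le\sqrt{V_L+W_{s,L}}+\sqrt{2W_{s,L}\Big(\log\tbinom ks+2\Big)}+o(1),$$
$$\sqrt{\mathcal R_H(\hat\tau_{\rm ad})}\le\min_Lr(s,L)+6+o(1).$$

The proof is in Appendix A.2. There are two costs. Low-order interactions are paid for over all covariates. High-order interactions are paid for only within $H$, but with a factor for searching among the sets. The next two results show that both costs are real.

**Proposition 2 (Low-order interactions cannot be screened).** Grant Assumptions 1–3. If $1\le L\le s\le k$ and $L^2(k/s)^L=o(s)$, then
$$R_s\ge(1-o(1))V_L .$$
Moreover, $\inf_{\hat\tau}\mathcal R_H(\hat\tau)=(1-o(1))\rho_H$ for any sequence of sets $H$.

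The proof is in Appendix A.3. It builds an effect supported on $s$ random covariates that cannot be distinguished from one spread over all $k$. The second statement confirms that $\rho_H$ is the right benchmark for an oracle.

**Proposition 3 (Cost of the search).** Grant Assumptions 1–3. Suppose that $s/k\to\varepsilon\in(0,1)$, that $W_{s,L}/\rho_s\to1$, and that $k(\varepsilon+\eta)^L\to0$ for some fixed $\eta>0$. Then
$$\Lambda\ge(2-o(1))\log\Big(\tbinom ks\rho_s\Big).$$

The proof is in Appendix A.4.

### 4.2 When the number of modifiers is bounded

**Theorem 1 (Exact minimax inflation).** Grant Assumptions 1–3. Suppose that $D\to d\in(0,\infty)$ and $\log s/\log k\to\beta\in[0,1]$. If $\beta<1$ and $\beta\notin\{\frac12,\frac23,\frac34,\dots\}$, then
$$R_s\longrightarrow\sum_{\ell=0}^{\lfloor\beta/(1-\beta)\rfloor}\frac{d^\ell}{\ell!}.$$
If $\beta=1$, then $R_s\to e^d$.

The case $\beta=1$ extends to unequal shifts, with no relation between $n$ and $k$.

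**Corollary 1 (The inflation factor cannot be improved).** Grant Assumptions 1 and 2. If $\rho$ stays bounded, $\max_j\delta_j\to0$, and $n\to\infty$ at any rate, then $\Lambda/\rho\to1$.

Both proofs are in Appendix A.5. The corollary says more than the classical objection to superefficiency, under which a gain in a small model is paid for in the full model. Here every estimator suffers the full inflation on some model $\mathcal P_H$ whose own inflation $\rho_H$ tends to one.

### 4.3 When nothing is known about the modifiers

Let $\mathrm{Ent}(\varepsilon)=-\varepsilon\log\varepsilon-(1-\varepsilon)\log(1-\varepsilon)$, and for $c>0$ let
$$\varphi(c)=\max_{a>0}\Big\{a\log\frac{ec}{a}-c\,e^{-1/a}\Big\}.$$

**Theorem 2 (Price of variable selection).** Grant Assumptions 1–3.

1. If $D\le\log k/\log\log k$, then $\Lambda/\rho\to1$. If $D\ge(1+\eta)\log k/\log\log k$ for a fixed $\eta>0$, then $\Lambda/\rho\to0$.
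2. If $D/\log k\to c\in(0,\infty)$, then $\Lambda=k^{\varphi(c)+o(1)}$. We have $0<\varphi(c)<\min(c,1)$ for $c<e$, and $\varphi(c)=1$ for $c\ge e$.
3. If $D/\log k\to c\in(e,\infty)$, then
$$\Lambda\sim2k\max\{\mathrm{Ent}(\varepsilon):c\,\varepsilon\log(1/\varepsilon)\ge1\}.$$
The right side equals $2k\log2$ exactly when $c\ge2/\log2$.
4. If $D/\log k\to\infty$, then $\Lambda\sim2k\log(2+\delta)$.

The proof is in Appendix A.6. Whenever $\Lambda=o(\rho)$ in these statements, the upper bound is attained by $\hat\tau_{\rm ad}$. For shifts of fixed size, part 4 says that the exponential factor $(1+\delta)^k$ can be replaced by $2k\log(2+\delta)$, and by nothing asymptotically smaller.

### 4.4 Estimating the weights

Colnet et al. study variable selection with fixed covariates, $n\to\infty$, and a much larger target sample. In that regime our upper bounds do not require known weights.

**Proposition 4 (Estimated weights).** Fix $k$ and covariate laws with equal shifts, and grant Assumptions 1 and 2. Suppose that an independent sample of size $m$ from $p_T$ is observed. There are versions of $\hat\tau_{s,L}$ and $\hat\tau_{\rm ad}$ that use neither $p_R$ nor $p_T$ and satisfy the bounds of Proposition 1 as $n\to\infty$ and $m/n\to\infty$.

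The proof is in Appendix A.7. Taking $k=1$ gives a limiting ratio of at most $(\sqrt{2\log\rho}+7)^2$, which is the logarithmic price mentioned in the introduction.

## 5 Conclusion and future work

**Can the data replace the expert?** The answer depends on how the shift is spread, as well as on its total size. With strong independent shifts, the data can remove most of the inflation. With many weak ones, they remove none of it in the worst case, however large the trial. In that regime, the outside knowledge recommended by Colnet et al. has no statistical substitute.

**Future work.** Independence cannot simply be dropped from the upper bounds. Let $X^1,X^2$ be fair signs that disagree with small probability $\eta$ in the trial. In the target, let them be independent with means $1/2$ and $0$. Each covariate alone has inflation at most $5/4$. Consider the effects $ax^1$ and $ax^2$, with $a^2=1/(n\eta)\le1/2$ and the binary outcomes of Appendix A.1. The two trials have Kullback–Leibler divergence at most $8$, while the target effects are $a/2$ and $0$. The two-point method gives a price of order $1/\eta$, which is the order of the full inflation. A theory for weakly dependent covariates would be useful.

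We have not determined $R_s$ at the jumps of Theorem 1, or the lower-order factors in Theorem 2 for $c\le e$. Our upper bounds at polynomial trial size use known weights. Finally, $\hat\tau_{\rm ad}$ takes time exponential in $k$, and we do not know the price for efficient algorithms.

# APPENDIX

## A Main proofs

### A.1 Preliminary results

**Lemma 1 (Fourth moments).** Under Assumption 2, for real coefficients $a_S$,
$$\Big\|\sum_Sa_Su_S\Big\|_4^2\le\sum_Sa_S^2\prod_{j\in S}(4b\delta_j).$$
In particular, $\mathbb E_R[g_{\mathcal A}^4]\le K:=\rho^{8b}$ for every family $\mathcal A$.

*Proof.* We follow the usual proof of Bonami's lemma (O'Donnell, 2014, Chapter 9). Write the sum as $g=g_0+u_kg_1$, where $g_0$ and $g_1$ do not depend on $x^k$. By Cauchy–Schwarz, $|\mathbb Eu_k^3|\le b\delta_k^{3/2}$. Also,
$$4b\delta_k^{3/2}|g_0g_1^3|\le2\delta_kg_0^2g_1^2+2b^2\delta_k^2g_1^4 .$$
Expanding $g^4$ and using $\mathbb Eu_k=0$ gives
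$$\mathbb Eg^4\le\mathbb Eg_0^4+8\delta_k\mathbb E[g_0^2g_1^2]+3b^2\delta_k^2\mathbb Eg_1^4\le\big(\|g_0\|_4^2+4b\delta_k\|g_1\|_4^2\big)^2 .$$
Induction on $k$ proves the first claim. The second follows from $1+4b\delta_j\le(1+\delta_j)^{4b}$. ∎

**The laws used in the lower bounds.** For a function $g$ of $x$, put $f_g=[g/\sqrt n]_1$. Let $P_g$ be the law of the trial in which, given $X$,
$$Y^{(1)}=1-Y^{(0)}\sim\mathrm{Bernoulli}\big((1+f_g(X))/2\big).$$
Then $Z=2Y^{(1)}-1$ in both arms, and $\tau(x)=f_g(x)$. If $g$ depends only on the coordinates in $H$, then $P_g\in\mathcal P_H$. The likelihood ratios with respect to $P_0$ satisfy
$$\mathcal L_g=\prod_{i=1}^n\big(1+f_g(X_i)Z_i\big),\qquad\mathbb E_0[\mathcal L_g\mathcal L_{g'}]=\big(1+\langle f_g,f_{g'}\rangle\big)^n.\tag{2}$$

Suppose that $\mathbb Eg^4\le\sqrt n$, $\mathbb Eg'^4\le\sqrt n$ and $\rho\le n^{1/4}$. Then $\|g\|\le n^{1/8}$ and $\|\sqrt nf_g-g\|^2\le\mathbb Eg^4/n\le n^{-1/2}$. Cauchy–Schwarz gives
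$$\big|n\langle f_g,f_{g'}\rangle-\langle g,g'\rangle\big|\le2n^{-1/8},\qquad\big|\sqrt n\,\tau(P_g)-\mathbb E_T[g]\big|\le n^{-1/8}.\tag{3}$$
We also use the identity $\mathbb E_T[u_S]=\|u_S\|^2=\prod_{j\in S}\delta_j$.

**Lemma 2 (One-dimensional submodels).** Let $n\to\infty$, $\|h\|=1$ and $\mathbb Eh^4=o(\sqrt n)$. For any statistics $T$ and any fixed $B>0$,
$$\sup_{I\subset\mathbb R\text{ finite}}\ \liminf\ \max_{t\in I}\mathbb E_{P_{th}}\big[(T-t)^2\wedge B\big]\ge\mathbb E[N^2\wedge B],\qquad N\sim\mathcal N(0,1).$$

*Proof.* Under $P_0$, the moment bound gives $\max_i|h(X_i)|/\sqrt n\to0$ and $n^{-1}\sum_ih(X_i)^2\to1$ in probability. By Lyapunov's theorem, $N_n=n^{-1/2}\sum_ih(X_i)Z_i$ converges in law to $N$. A Taylor expansion gives
$$\log\mathcal L_{th}=tN_n-t^2/2+o_P(1).$$
The family is thus locally asymptotically normal with information one. The claim is the Hájek–Le Cam asymptotic minimax theorem for such a family (van der Vaart and Wellner, 1996, Theorem 3.11.5). ∎

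**Overlap of random sets.** Let $H,H'$ be independent uniform subsets of size $s$, and let $J=|H\cap H'|$. Its mean is $\nu=s^2/k$. Binomial Chernoff bounds remain valid for sampling without replacement (Hoeffding, 1963). For $y\ge1$ and $z\ge0$, they give
$$\mathbb P(J\ge y\nu)\le e^{-\nu(y-1)^2/(2y)},\qquad\mathbb P(J\ge\nu+zs)\le e^{-2sz^2}.\tag{4}$$

### A.2 Proof of Proposition 1

**Deviation of one partial IPSW.** Let $\xi(\mathcal A)=\sqrt n\,(\hat\mu(\mathcal A)-\mathbb E[g_{\mathcal A}Z])$. By Lemma 1, clipping changes $g_{\mathcal A}$ by at most $Kn^{-3/4}$ in $L^1$ and by at most $\sqrt Kn^{-1/4}$ in $L^2$. Hence
$$(\mathbb E\,\xi(\mathcal A)^2)^{1/2}\le\|g_{\mathcal A}\|+Kn^{-1/4}.\tag{5}$$
By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$|\xi(\mathcal A)|\le\|g_{\mathcal A}\|\sqrt{2x}+(x+K)n^{-1/4}.\tag{6}$$
Let $\zeta(\mathcal A)$ be the smallest $x\ge0$ for which (6) holds. Then $\mathbb P(\zeta(\mathcal A)>x)\le2e^{-x}$, so
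$$\mathbb E(\zeta(\mathcal A)-x)_+\le2e^{-x}\qquad(x\ge0).\tag{7}$$

**Approximate additivity.** Let $\mathcal A$ be the disjoint union of $\mathcal A^1,\mathcal A^2,\mathcal A^3$. The unclipped weights add exactly. Consider the clipped weight of $\mathcal A$ minus the three clipped weights of its parts. This function is bounded by $4n^{1/4}$. Its $L^1$ norm is at most $4Kn^{-3/4}$ and its $L^2$ norm is at most $4\sqrt Kn^{-1/4}$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$\Big|\xi(\mathcal A)-\sum_{i=1}^3\xi(\mathcal A^i)\Big|\le7(x+K)n^{-1/4}.\tag{8}$$
We apply (6) and (8) to $O(2^k)$ families. By a union bound, the largest of the resulting terms in $n^{-1/4}$ has $L^2$ norm $O((k+K)n^{-1/4})$. This is $o(1)$ by Assumption 3. We denote such terms by $\mathrm{Rem}$.

**The adaptive estimator.** Let the true law lie in $\mathcal P_G$. Choosing $H=G$ in the minimum bounds $\hat\tau_{\rm ad}$ from above. Choosing $H'=G$ in the maximum bounds it from below. With (1), this gives
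$$\sqrt n\,|\hat\tau_{\rm ad}-\tau|\le t_G+\max_H\big\{|\xi(\mathcal A_G\cup\mathcal A_H)|-t_H\big\}.$$
For $L=L_{|H|}$, the family $\mathcal A_G\cup\mathcal A_H$ is the disjoint union of $\mathcal A_G$ and
$$\mathcal B_L=\{S:|S|\le L\}\setminus\mathcal A_G,\qquad\mathcal C_H=\{S\subseteq H:|S|>L\}\setminus\mathcal A_G .$$
The squared norms of these two weights are at most $V_L$ and $W_{|H|,L}\le\rho_H$. Put $x_H=\log\big(k\binom k{|H|}\rho_H\big)$. Using (6), (8) and $\sqrt y-\sqrt x\le\sqrt{(y-x)_+}$, we get
$$\begin{aligned}\sqrt n\,|\hat\tau_{\rm ad}-\tau|\le{}&t_G+|\xi(\mathcal A_G)|+\max_L\sqrt{2V_L\big(\zeta(\mathcal B_L)-\log(kV_L)\big)_+}\\&+\max_H\sqrt{2\rho_H\big(\zeta(\mathcal C_H)-x_H\big)_+}+\mathrm{Rem}.\end{aligned}$$
Bound each squared maximum by a sum and apply (7). Each has expectation at most $4(k+1)/k\le8$. Since $2\sqrt8<6$, Minkowski's inequality and (5) prove the claim.

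**Known $s$.** Take $|G|=s$ and repeat the argument with a common $L$ and no penalties. Now $\mathcal B_L$ is empty, so
$$\sqrt n\,|\hat\tau_{s,L}-\tau|\le|\xi(\mathcal A(G,L))|+\sqrt{2W_{s,L}\max_{|H|=s}\zeta(\mathcal C_H)}+\mathrm{Rem}.$$
Taking $x=\log\binom ks$ in (7) gives $\mathbb E\max_H\zeta(\mathcal C_H)\le\log\binom ks+2$. The claim follows from (5). ∎

### A.3 Proof of Proposition 2

**Known modifiers.** Apply Lemma 2 with $h=w_H/\sqrt{\rho_H}$ and $T=\sqrt{n/\rho_H}\,\hat\tau$. By (3), $\sqrt n\,\tau(P_{th})=t\sqrt{\rho_H}+o(1)$. Letting $B\to\infty$ gives $\mathcal R_H(\hat\tau)\ge(1-o(1))\rho_H$. The oracle IPSW gives the reverse bound.

**Construction.** Let $a_\ell=\binom k\ell/\binom s\ell$. Since $L^2=o(s)$, uniformly for $\ell\le L$ and for large $k$,
$$a_\ell\le\Big(\frac k{s-L}\Big)^\ell=(1+o(1))(k/s)^\ell\le k .$$
For $|H|=s$, define
$$\bar h=V_L^{-1/2}\sum_{|S|\le L}u_S,\qquad h_H=V_L^{-1/2}\sum_{S\subseteq H,\ |S|\le L}a_{|S|}u_S .$$
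By Lemma 1, their fourth moments are at most $k^4K=o(\sqrt n)$. Orthogonality gives
$$\|\bar h\|^2=\langle h_H,\bar h\rangle=1,\qquad\mathbb E_T[h_H]=\sqrt{V_L}.$$
Let $U=J/\nu$. Since $\binom J\ell/\binom s\ell\le(J/s)^\ell$,
$$\langle h_H,h_{H'}\rangle=\sum_{\ell\le L}\frac{\binom k\ell\delta^\ell}{V_L}\,a_\ell\,\frac{\binom J\ell}{\binom s\ell}\le(1+o(1))\max(1,U)^L .$$

**Control of the overlap.** Fix $\eta\in(0,1)$ and note that $U\le k/s$. For $1+\eta/L\le y\le k/s$, we have $(y-1)/y\ge\eta/(2L)$ and $y\ge y^L(s/k)^{L-1}$. So (4) gives
$$\mathbb P(U\ge y)\le e^{-My^L},\qquad M=\frac{\eta^2s\,(s/k)^L}{8L^2}\to\infty .$$
Consequently $\mathbb P(U^L\ge z)\le e^{-Mz}$ for all $z\ge e^\eta$. Integrating this tail and then letting $\eta\to0$, we obtain, for each fixed $t$,
$$\limsup\ \mathbb E_{H,H'}\exp\big(t^2\langle h_H,h_{H'}\rangle\big)\le e^{t^2}.$$

**The sparse mixture imitates the dense effect.** By (2), (3) and the last display,
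$$\mathbb E_0\big[(\mathbb E_H\mathcal L_{th_H}-\mathcal L_{t\bar h})^2\big]\le e^{t^2}-2e^{t^2}+e^{t^2}+o(1)=o(1).$$
The mixture $\mathbb E_HP_{th_H}$ is therefore at total variation distance $o(1)$ from $P_{t\bar h}$.

Each component of the mixture lies in some $\mathcal P_H$ with $|H|=s$ and has $\sqrt n\,\tau=t\sqrt{V_L}+o(1)$. For any estimator, put $T=\sqrt{n/V_L}\,\hat\tau$. The loss $y\mapsto y^2\wedge B$ is bounded and Lipschitz, so for each fixed $t$,
$$\max_{|H|=s}\frac{\mathcal R_H(\hat\tau)}{V_L}\ge\mathbb E_{P_{t\bar h}}\big[(T-t)^2\wedge B\big]-o(1).$$
Apply Lemma 2 and let $B\to\infty$. ∎

### A.4 Proof of Proposition 3

The hypotheses force $L\to\infty$. They also force $\rho_s\to\infty$, because $\rho_s-W_{s,L}\ge1$. Write $W=W_{s,L}$ and $\Gamma=\log\big(\binom ks\rho_s\big)$. Since $\varepsilon\in(0,1)$ and $\delta\le b$, the quantity $\Gamma$ is of exact order $k$.

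**Construction.** Fix $\gamma\in(0,1/2)$ and let $\lambda=\sqrt{2(1-\gamma)\Gamma}$. For $|H|=s$, define
$$g_H=\lambda W^{-1/2}\sum_{S\subseteq H,\ |S|>L}u_S,$$
and abbreviate $P_{g_H}$ and $\mathcal L_{g_H}$ to $P_H$ and $\mathcal L_H$. By Lemma 1, (3) applies. Moreover,
$$\|g_H\|=\lambda,\qquad\mathbb E_T[g_H]=\lambda\sqrt W,\qquad\langle g_H,g_{H'}\rangle\le\lambda^2(J/s)^L .$$

Suppose that, along a subsequence, some estimator satisfies $\mathcal R_H(\hat\tau)\le(1-2\gamma)^2\lambda^2\rho_H$ for every $H$. Let $E=\{\sqrt n\,\hat\tau\ge\gamma\lambda\sqrt W\}$. Since $P_0\in\mathcal P_\emptyset$, Markov's inequality gives
$$P_0(E)\le\frac1{\gamma^2W},\qquad\min_{|H|=s}P_H(E)\ge1-\Big(\frac{1-2\gamma}{1-\gamma}\Big)^2-o(1).\tag{9}$$
We show that these two bounds are incompatible.

**Truncation.** Let $F_H=\{\log\mathcal L_H\le(1-\gamma/2)\Gamma\}$. Put $f=f_{g_H}$ and $y_i=f(X_i)Z_i\in[-1,1]$. Then
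$$\log\mathcal L_H\le\sum_i\big(y_i-y_i^2/2+y_i^3/3\big).$$
Under $P_H$, this sum has mean $n\mathbb Ef^2/2+n\mathbb Ef^4/3\le(1-\gamma)\Gamma+o(1)$. Its variance is at most $4n\mathbb Ef^2\le4\lambda^2$. By Chebyshev's inequality, $P_H(F_H)\to1$ uniformly in $H$.

**Second moment.** Let $\tilde{\mathcal L}=\mathbb E_H[\mathcal L_H\mathbf 1_{F_H}]$. By (2), (3) and the definition of $F_H$,
$$\mathbb E_0\tilde{\mathcal L}^2\le\mathbb E_{H,H'}\min\Big\{e^{\lambda^2(J/s)^L+o(1)},\ e^{(1-\gamma/2)\Gamma}\Big\}.$$
Choose a fixed $\eta'\in(0,1/4)$ such that $k\,\mathrm{Ent}(2\eta')\le\gamma\Gamma/4$ for large $k$. We split the expectation into three ranges.

- If $J/s\le\varepsilon+\eta$, then $\lambda^2(J/s)^L=o(1)$. This range contributes at most $1+o(1)$.
- If $\varepsilon+\eta<J/s\le1-\eta'$, then $\lambda^2(J/s)^L=o(k)$. By (4), this range has probability at most $e^{-s\eta^2/2}$, so it contributes $o(1)$.
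- If $J/s>1-\eta'$, then $H$ and $H'$ differ in at most $2\eta'k$ elements. This has probability at most $e^{k\,\mathrm{Ent}(2\eta')}/\binom ks$. The range contributes at most $e^{(1-\gamma/4)\Gamma}/\binom ks=\rho_se^{-\gamma\Gamma/4}$.

Thus $\mathbb E_0\tilde{\mathcal L}^2=o(\rho_s)$. By Cauchy–Schwarz and the first bound in (9),
$$\mathbb E_HP_H(E)\le o(1)+\big(P_0(E)\,\mathbb E_0\tilde{\mathcal L}^2\big)^{1/2}=o(1).$$
This contradicts the second bound in (9). Hence $\Lambda\ge2(1-\gamma)(1-2\gamma)^2\Gamma$ for large $k$. Let $\gamma\to0$. ∎

### A.5 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Here $k\delta\to d$, so $V_L\to\sum_{\ell\le L}d^\ell/\ell!$ for each fixed $L$.

Let $\beta<1$ and $L=\lfloor\beta/(1-\beta)\rfloor$. If $L\ge1$, the exclusion of the jump points gives $L(1-\beta)<\beta$. Then $(k/s)^L=o(s)$, and Proposition 2 gives the lower bound. If $L=0$, use the second statement of Proposition 2 with $H=\emptyset$.

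For the upper bound, $W_{s,L}\le(s\delta)^{L+1}e^{s\delta}$ and $\log\binom ks\le s\log k$. Therefore
$$W_{s,L}\Big(\log\tbinom ks+2\Big)\le k^{\beta-(1-\beta)(L+1)+o(1)}\to0,$$
and Proposition 1 gives $R_s\le V_L+o(1)$.

If $\beta=1$, Proposition 2 applies for every fixed $L$. So $\liminf R_s\ge e^d$, while $R_s\le\rho\to e^d$. ∎

**Proof of Corollary 1.** We know that $\Lambda\le\rho$. By passing to subsequences, assume $D\to d$. If $d=0$, Lemma 2 with $h=1$ gives $\Lambda\ge1-o(1)$, which suffices. Assume $d>0$.

*Shrinking the shifts does not increase the difficulty.* Take $\alpha_j\in[0,1]$ and let $p_{T'}$ be the product law with marginals $\alpha_jp_{T,j}+(1-\alpha_j)p_{R,j}$. This replaces $u_j$ by $\alpha_ju_j$.

In every trial observation, independently keep $X^j$ with probability $\alpha_j$, and otherwise redraw it from $p_{R,j}$. The resulting vector $X'$ has law $p_R$, and $(X,X')$ is exchangeable. The new conditional effect is $\mathbb E[\tau(X)\mid X'=x]$. It depends only on the coordinates in $H$ if the old one does, and its mean under $p_T$ is $\mathbb E_{T'}[\tau(X)]$.

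Applying an estimator for $p_T$ to the resampled data therefore gives an estimator for $p_{T'}$ whose risks $\mathcal R_H$ are no larger. Averaging over the resampling removes the randomization without increasing these risks.

*Grouping.* Choose $k'\to\infty$ so slowly that $k'\max_j\delta_j\to0$ and $n\ge(k'\rho)^{200b}$. Cut the partial sums of $\log(1+\delta_j)$ at the multiples of $D/k'$. This gives $k'$ blocks $B$, each with $\log\rho_B=(1+o(1))d/k'$.

Treat each block as one categorical covariate, with shift $\delta_B=\rho_B-1$. By Lemma 1, for large $k'$,
$$\|w_B-1\|_4^2\le(1+\delta_B)^{4b}-1\le5b\,\delta_B .$$
Shrink all block shifts to $\min_B\delta_B$. The resulting problem satisfies Assumptions 1–3 with $5b$ in place of $b$, and its total inflation tends to $e^d$.

Apply Theorem 1 with $s=\lceil k'/\log k'\rceil$, so that $\beta=1$. Every estimator of the original problem then has $\mathcal R_H\ge e^d-o(1)$ for some union $H$ of at most $s$ blocks. All such unions have $\rho_H\to1$. Hence $\Lambda\ge e^d-o(1)$. ∎

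### A.6 Proof of Theorem 2

With $q=\delta/(1+\delta)$, we have
$$V_L/\rho=\mathbb P(\mathrm{Bin}(k,q)\le L),\qquad W_{s,L}/\rho_s=\mathbb P(\mathrm{Bin}(s,q)>L).$$
We also use $\Lambda\ge R_s/\rho_s$.

**Two consequences of Proposition 1.** Taking $L=0$ gives, uniformly in $|H|=s$,
$$\sqrt{\mathcal R_H(\hat\tau_{\rm ad})/\rho_s}\le\sqrt{2\log\Big(\tbinom ks\rho_s\Big)}+O\big(\sqrt{\log k}\big).\tag{10}$$
Since $\sum_s\binom ks\rho_s=(2+\delta)^k$, in all regimes
$$\Lambda\le(2+o(1))\,k\log(2+\delta).\tag{11}$$

Now suppose $D=O(\log k)$. Put $\Delta=k\delta=D+o(1)$ and $\varepsilon=s/k$. Then $\rho_s\sim e^{\varepsilon\Delta}$ and
$$(r(s,L)+7)^2=O(\log k)\,(V_L+kW_{s,L}).$$
We have $\binom k\ell\delta^\ell\le\Delta^\ell/\ell!$ and $\binom s\ell\delta^\ell\le(\varepsilon\Delta)^\ell/\ell!$. Take for $L$ the largest $\ell\le k$ with $k\varepsilon^\ell\ge1$, where $0^0=1$. This gives
$$\frac{\mathcal R_H(\hat\tau_{\rm ad})}{\rho_s}\le O(\log k)\,\Psi(\varepsilon),\qquad\Psi(\varepsilon)=e^{-\varepsilon\Delta}\sum_{\ell\ge0}\frac{\Delta^\ell}{\ell!}\min(1,k\varepsilon^\ell).\tag{12}$$

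Suppose further that $\Delta\le e\log k$. For $\ell\ge1$, the function $\varepsilon^\ell e^{-\varepsilon\Delta}$ increases up to $\varepsilon=\ell/\Delta$. Since $\ell k^{1/\ell}\ge e\log k$, we have $k^{-1/\ell}\le\ell/\Delta$. The $\ell$-th term of $\Psi$ is therefore largest at $\varepsilon=k^{-1/\ell}$, and
$$\max_\varepsilon\Psi(\varepsilon)\le1+\sum_{\ell\ge1}\frac{\Delta^\ell}{\ell!}\exp\big(-\Delta k^{-1/\ell}\big).\tag{13}$$

**Part 1, below the threshold.** Let $\omega=\log\log k$ and $D_0=\log k/\omega$, and assume $D\le D_0$. Take
$$L=\lceil D_0+D_0^{2/3}\rceil,\qquad s=\lceil k\sqrt\omega/\log k\rceil .$$
Since $kq\le D\le D_0$, Chebyshev's inequality gives $V_L/\rho\to1$. Also $\rho_s=e^{Ds/k}\to1$. Finally,
$$(L+1)\log(k/s)\le(L+1)\big(\omega-\tfrac12\log\omega\big)\le\log k-\tfrac12D_0\log\omega+O(D_0^{2/3}\omega).$$
Hence $L^2(k/s)^{L+1}=o(k)$, which is the condition of Proposition 2. We conclude that $\Lambda\ge(1-o(1))\rho$.

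**Part 1, above the threshold.** Assume $D\ge(1+\eta)D_0$. If $D\ge2\log k$, then (11) gives $\Lambda/\rho=O(1/k)$. Otherwise, use (12) and split the sum in (13) at $(1+\eta/2)D_0$:
$$\frac\Lambda\rho\le O(\log k)\Big\{\mathbb P\big(\mathrm{Poisson}(\Delta)\le(1+\eta/2)D_0\big)+\exp\big(-D_0(\log k)^{-1/(1+\eta/2)}\big)\Big\}.$$
The Poisson probability is at most $e^{-c_\eta D_0}$ for some $c_\eta>0$. Both terms in braces are $o(1/\log k)$.

**Part 2, properties of $\varphi$.** The expression being maximized tends to $0$ as $a\to0$ and to $-\infty$ as $a\to\infty$, locally uniformly in $c$. It is positive at $a=c$. So the maximum is attained, positive and continuous in $c$. It is below $c$ because $a\log(ec/a)\le c$.

With $z=ce^{-1/a}$, the expression equals $1-\{z-a-a\log(z/a)\}$. The term in braces is nonnegative and vanishes only if $z=a$, that is, if $c=ae^{1/a}$. This equation has a solution exactly when $c\ge e$.

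**Part 2, lower bound.** Fix $a>0$ and $\varepsilon\in(e^{-1/a},1)$. Take $s=\lceil\varepsilon k\rceil$ and $L=\lfloor a\log k\rfloor$. Since $a\log(1/\varepsilon)<1$, Proposition 2 applies. By Stirling's formula,
$$\Lambda\ge(1-o(1))\binom kL\delta^L\big/\rho_s=k^{a\log(ec/a)-c\varepsilon+o(1)} .$$
Let $\varepsilon\downarrow e^{-1/a}$ and maximize over $a$.

**Part 2, upper bound.** For $c\ge e$, use (11). For $c<e$, use (12) and (13). Since $\ell!\ge(\ell/e)^\ell$, setting $a=\ell/\log k$ shows that each term of (13) is at most $k^{\varphi(\Delta/\log k)}$. The terms with $\ell>e^2\Delta$ sum to at most one. Hence $\Lambda\le O(\log^2k)\,k^{\varphi(\Delta/\log k)}$, and continuity of $\varphi$ concludes.

**Part 3, lower bound.** Fix $\varepsilon$ with $c\varepsilon\log(1/\varepsilon)>1$. For a small $\eta>0$, take $s=\lfloor\varepsilon k\rfloor$ and $L=\lfloor(1-\eta)c\varepsilon\log k\rfloor$. Then $k(\varepsilon+\eta)^L\to0$. Since $sq\sim c\varepsilon\log k$, we also have $W_{s,L}/\rho_s\to1$. Proposition 3 gives $\Lambda\ge(2-o(1))k\,\mathrm{Ent}(\varepsilon)$.

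The function $c\varepsilon\log(1/\varepsilon)$ is concave with maximum $c/e>1$. The admissible values of $\varepsilon$ are therefore dense in $\{c\varepsilon\log(1/\varepsilon)\ge1\}$, which gives the stated constant.

**Part 3, upper bound.** Fix $\eta\in(0,1)$ and let $I_\eta=\{\varepsilon:c\varepsilon\log(1/\varepsilon)\ge1-\eta\}$. If $\varepsilon=s/k\in I_\eta$, then (10) bounds the risk ratio by $2k\,\mathrm{Ent}(\varepsilon)+o(k)$.

If $\varepsilon\notin I_\eta$, use $\min(1,y)\le y^{1-\gamma}$ in (12), with $\gamma\in(0,1)$:
$$\Psi(\varepsilon)\le k^{1-\gamma}\exp\big(\Delta(\varepsilon^{1-\gamma}-\varepsilon)\big)\le k^{1-\gamma}\exp\big(\gamma\Delta\,\varepsilon^{1-\gamma}\log(1/\varepsilon)\big).$$
As $\gamma\to0$, the function $\varepsilon^{1-\gamma}\log(1/\varepsilon)$ converges to $\varepsilon\log(1/\varepsilon)$ uniformly on $[0,1]$. So for a small fixed $\gamma$ and large $k$, we have $\Psi\le k^{1-\gamma\eta/2}$ outside $I_\eta$. The risk ratio there is $o(k)$.

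Thus $\limsup\Lambda/k\le2\max_{I_\eta}\mathrm{Ent}$. Let $\eta\to0$ and use compactness. The last claim of part 3 holds because $\varepsilon=1/2$ is admissible exactly when $c\ge2/\log2$.

**Part 4.** The upper bound is (11). For the lower bound, pass to a subsequence on which $\delta$ converges in $[0,b]$. Take
$$s=\Big\lfloor k\,\frac{1+\delta}{2+\delta}\Big\rfloor,\qquad L=\lfloor sq/2\rfloor .$$
Then $s/k$ converges to a point of $(0,1)$, and $sq/\log k\to\infty$. The hypotheses of Proposition 3 follow. Stirling's formula gives $\log\big(\binom ks\rho_s\big)=k\log(2+\delta)-o(k)$. ∎

### A.7 Proof of Proposition 4

Let $\check p_R$ and $\check p_T$ be the products of the empirical marginals of the two samples. Use them to define $\check g_{\mathcal A}$ and $\check\delta_j$, and put $\check\delta=\max_j\check\delta_j$. Let $N_x$ be the number of trial observations in stratum $x$, and let $\bar Z_x$ be their mean. If a stratum is empty, return $0$. Otherwise define
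$$\check\mu(\mathcal A)=\sum_x\check p_R(x)\,\check g_{\mathcal A}(x)\,\bar Z_x,\qquad\kappa=\max_x\frac{n\check p_R(x)}{N_x}.$$
In Definition 3, replace $\hat\mu$ by $\check\mu$ and $\delta$ by $\check\delta$. Multiply the penalties by $\sqrt\kappa$, and project the result on $[-1,1]$.

Condition on all the covariates. The map $\check\mu$ is exactly additive over disjoint families. Its conditional mean satisfies (1), with $\tau$ replaced by $\check\tau=\sum_x\check p_T(x)\tau(x)$.

Moreover, $\check\mu(\mathcal A)$ is a linear combination of independent variables $Z_i\in[-1,1]$. Its squared coefficients sum to at most $\kappa\|\check g_{\mathcal A}\|^2_{\check p_R}/n$. By Hoeffding's inequality, its centered version multiplied by $\sqrt{n/\kappa}$ satisfies (5) and (6) without remainder terms. Since $\check\delta_j\le\check\delta$, all the norms are bounded by their values for equal shifts $\check\delta$.

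Appendix A.2 now gives the bounds of Proposition 1 for the conditional error about $\check\tau$, evaluated at $\check\delta$ and multiplied by $\sqrt\kappa$. These bounds are continuous in $\check\delta$.

The number of strata is fixed. So for each $\eta>0$, outside an event of probability exponentially small in $n$, no stratum is empty, $\kappa\le1+\eta$ and $|\check\delta-\delta|\le\eta$. The loss is bounded, so this event contributes $o(1/n)$ to the risk. Finally,
$$|\check\tau-\tau|\le\sum_j\sum_v|\check p_{T,j}(v)-p_{T,j}(v)|,$$
and the right side has second moment $O(1/m)=o(1/n)$. Minkowski's inequality and $\eta\to0$ complete the proof. ∎
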